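# Solving the Eikonal Equation with Gaussian Processes and No Viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian process method of Chen, Hosseini, Owhadi and Stuart approximates the solution of a nonlinear PDE by the function of least reproducing kernel norm that satisfies the PDE at collocation points. For the Eikonal equation they first add viscosity, so that the solution is smooth. We ask whether the norm alone can do this job. On a convex polygon, for a kernel with native space $H^s$, $s>2$, and quasi-uniform points of spacing $h$, we prove that: (1) the least squared norm has the exact order $h^{3-2s}|\log h|^{-(s-2)/(2s-2)}$, which is smaller than the cost of rounding off the kinks of the viscosity solution; (2) minimizers converge in $H^1$, along subsequences, to almost everywhere solutions, although the total variation of their gradients diverges; (3) the limit need not be the viscosity solution or its negative. The upper bound comes from a martingale that dissolves each kink over $|\log h|$ length scales. The lower bound and the convergence come from a new estimate for entropy production, in a regime where the usual compactness argument does not apply.

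## 1. Introduction

The Eikonal equation has been studied since the beginnings of geometrical optics, and its solutions usually have kinks. For forty years the standard way to choose among them has been to add viscosity and let it vanish. Kernel and Gaussian process (GP) solvers carry a regularization of their own: among all functions that satisfy the equation at finitely many points, they return one of least norm. In [9, Sec. 3.5.3] the two regularizations are used together, and the method is applied to $|\nabla u|^2=1+0.1\,\Delta u$ on the unit square. This article determines what happens when the viscosity is removed:

- the norm of the minimizer diverges at a rate that contains a fractional power of a logarithm;
- the method still produces weak solutions of the PDE;
- it does not select the viscosity solution in general, and refining the points near a kink can drive that kink away.

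The results are stated in Subsection 1.1, compared with earlier work in Subsection 1.2, and located in the article in Subsection 1.3.

### 1.1. Summary of the Main Results

Let $\Omega\subset\mathbb R^2$ be a bounded open convex polygon and consider
$$|\nabla u|^2=1\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$
There is no classical solution. There are infinitely many Lipschitz solutions, and the viscosity solution is $d=\operatorname{dist}(\cdot,\partial\Omega)$.

#### 1.1.1. Optimal Recovery

Let $\mathcal U$ be the reproducing kernel Hilbert space (RKHS) of a kernel on $\overline\Omega$, with norm $\|\cdot\|$. Given $x_1,\dots,x_{M_\Omega}\in\Omega$ and $x_{M_\Omega+1},\dots,x_M\in\partial\Omega$, the method of [9] returns a minimizer $u^\dagger$ of
$$\min_{u\in\mathcal U}\|u\|\quad\text{s.t.}\quad |\nabla u(x_m)|^2=1\ \ (m\le M_\Omega),\qquad u(x_m)=0\ \ (m>M_\Omega). \tag{1.2}$$

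**Assumption 1.1.** We have $\mathcal U=H^s(\Omega)$, with equivalent norms, for a real $s>2$. Every point of $\Omega$ is within $h$ of an interior collocation point, and every point of $\partial\Omega$ is within $h$ of a boundary one. For a fixed $q\in(0,1]$, each interior collocation point is at distance at least $2qh$ from all the other collocation points.

This covers every Matérn kernel for which the constraints make sense. The feasible set is nonempty and weakly closed, so minimizers exist. We write
$$\gamma=\frac{s-2}{2s-2},\qquad \beta=3+2\gamma=4-\frac1{s-1},\qquad \theta=\frac1{1+\gamma}=\frac2{\beta-1}.$$

**Theorem 1.2.** *Under Assumption 1.1, as $h\to0$,*
$$\|u^\dagger\|^2\asymp h^{3-2s}\,|\log h|^{-\gamma}.$$

#### 1.1.2. Convergence Theory

Entropies, which appear in the next statement, are recalled in Subsection 2.2.

**Theorem 1.3.** *Let Assumption 1.1 hold and let $h\to0$.*

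1. *Every sequence of minimizers has a subsequence that converges in $C(\overline\Omega)\cap H^1(\Omega)$. Each limit $v$ is Lipschitz, vanishes on $\partial\Omega$ and satisfies $|\nabla v|=1$ a.e. Moreover $\operatorname{div}\Phi(\nabla v)$ is a finite measure for every entropy $\Phi$.*
2. *Feasible functions with $\|D^2u\|_{L^1(\Omega)}$ bounded satisfy $\|u\|^2\gtrsim h^{3-2s}$. Hence $\|D^2u^\dagger\|_{L^1(\Omega)}\to\infty$.*

Problem (1.2) is invariant under $u\mapsto-u$, so at best it could select $\pm d$. Even this can fail.

**Theorem 1.4.** *Let $\Omega=(0,1)^2$ and $1/h\in\mathbb N$. Take the grid of spacing $h$ in $\overline\Omega$, refined to spacing $h/J$ in $(3/8,5/8)^2$. If the fixed integer $J$ is large enough, then*
$$\liminf_{h\to0}\ \min_\pm\|u^\dagger\mp d\|_{L^\infty(\Omega)}>0.$$

#### 1.1.3. Origin of the Exponent

The following heuristic is not used in the proofs. The constraints act like the penalty $h^{2-2s}\int(|\nabla u|-1)^2$. Rounding a gradient jump of size $a$ over a width $\ell$ then costs $h^{2-2s}a^4\ell+a^2\ell^{3-2s}$ per unit length. The best width gives $h^{3-2s}a^\beta$.

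Now let the slope of $u$ along a ridge perform a random walk with steps of size $a$, one step per length scale. After $a^{-2}$ steps the slope is close to $\pm1$, and the kink has disappeared. Each step sheds side kinks of size $a$ and total length $1/a$. The total cost is $h^{3-2s}a^{\beta-3}$. There are about $|\log h|$ scales available, so $a^2\approx1/|\log h|$.

### 1.2. Relevant Literature

The convergence theorem of [9] requires a unique classical solution in $\mathcal U$. Batlle et al. [6] add rates under a stability hypothesis. Bacchetta, Ehring and Haasdonk [4] remove uniqueness, but still require a solution in $\mathcal U$. Rough forcing is treated in [5] by changing the loss, and the small viscosity limit for radial basis function networks is studied numerically in [20]. To our knowledge there is no earlier analysis of (1.2).

The closest mathematics concerns the Aviles–Giga functional [3, 16], which corresponds formally to the excluded value $s=2$. There kinks have a cubic cost, the energy controls entropy production, and compactness follows [2, 12]. For $s>2$ small kinks are too cheap for that argument. Ambrosio, De Lellis and Mantegazza [2] already showed, by a microstructure, that line energies with exponent above three are not lower semicontinuous and need not be minimized by the viscosity solution. Their example is the nearest precedent for our upper bound. We are not aware of an earlier sharp rate, matching lower bound or compactness theorem in this regime. For scalar phase transitions, in contrast, passing to a second-order perturbation leaves the energy scaling unchanged [14].

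Several tools are borrowed. We use the entropies of [12] and the rigidity theorem of Jabin, Otto and Perthame [15]. Lemma 2.1 is a nonlinear version of the sampling inequalities of [19]. The use of nearly straight rays is in the spirit of Caffarelli and Crandall [8], and the last step of Proposition 3.2 is a relative entropy argument [10]. The graded covering in Proposition 3.3 resembles mesh closure in [7]. The profile in Section 4 adapts the martingale constructions of singular Zygmund measures [1, 17].

### 1.3. Outline of Article

Section 2 converts the constraints into a local energy. Section 3 proves a lower bound for this energy and a compactness result. Section 4 constructs feasible functions of small norm. The three theorems are deduced in Section 5, and Section 6 discusses their scope.

We write $B_r=B(0,r)$. Implicit constants may depend on $s$, $\Omega$, $q$, the kernel and the entropy under consideration, but never on $h$. We fix a radial mollifier $\eta$ that is positive in $B_1$ and vanishes outside it.

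## 2. From Collocation Constraints to Local Energies

Subsection 2.1 bounds the residual $\rho:=|\nabla u|-1$ between collocation points. Subsection 2.2 recalls entropies, and Subsection 2.3 introduces the local notions used in the lower bound.

### 2.1. A Sampling Inequality

Let $|u|_{s,B}$ be the $H^s(B)$ seminorm. Suppose $B$ is convex, with diameter and inradius comparable to $t$. The Bramble–Hilbert lemma [13] and Sobolev embedding give a vector polynomial $P$ of degree less than $s-1$ with
$$\|\nabla u-P\|_{L^\infty(B)}+\|\nabla(\nabla u-P)\|_{L^2(B)}\lesssim t^{s-2}|u|_{s,B}. \tag{2.1}$$
Equivalence of norms on polynomials then yields
$$\|\nabla u\|_{L^\infty(B)}+\|D^2u\|_{L^2(B)}\lesssim1+t^{-1}\|\rho\|_{L^2(B)}+t^{s-2}|u|_{s,B}. \tag{2.2}$$

**Lemma 2.1.** *There is $C_1$ such that the following holds for small $h$. If $|\nabla u|=1$ at the interior collocation points, $x\in\Omega$ and $B=\Omega\cap B(x,C_1h)$, then $\|\rho\|_{L^\infty(B)}\lesssim h^{s-2}|u|_{s,B}$.*

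*Proof.* For large $C_1$, Markov's inequality shows that the sup norm on $B$ of a polynomial of degree less than $2s$ is at most twice its sup norm over the interior collocation points in $B$. Let $\delta=\|\nabla u-P\|_{L^\infty(B)}$. Applying this to $|P|^2-1$ gives $\big||P|^2-1\big|\le2\delta(2+\delta)$ on $B$. Hence $\big||P|-1\big|\lesssim\delta$, whether $\delta\le1$ or $\delta>1$. Now use (2.1). ∎

**Definition 2.2.** A finite measure $\mu$ on an open set $O$ is an *$h$-energy* for $u\in H^s(O)$ if every disc $B\subset O$ satisfies
$$\|\rho\|_{L^2(B)}^2+h^{2s-2}|u|_{s,B}^2\le h\,\mu(B).$$

This property is preserved by the rescaling $(u,h,\mu)\mapsto\big(u(x+t\,\cdot)/t,\ h/t,\ \mu(x+t\,\cdot)/t\big)$.

Write $|u|_{s,\Omega}^2=\int_\Omega G$, where for noninteger $s$ the function $G$ is the inner integral of the Slobodeckij seminorm. Then $\mu=h^{-1}(\rho^2+h^{2s-2}G)\,dx$ is an $h$-energy. For feasible $u$, Lemma 2.1 gives
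$$\mu(\Omega)\lesssim h^{2s-3}\|u\|^2. \tag{2.3}$$

Suppose that $u$ has an $h$-energy of mass at most $1$, with $h$ small. On compact subsets of $O$ we have $\|\rho\|_{L^2}^2\lesssim h$, and (2.2) with $t=h$ gives $\|\rho\|_{L^\infty}\lesssim h^{-1/2}$. Therefore
$$\|\rho\|_{L^3}\lesssim h^{1/6}. \tag{2.4}$$
Mollify $u$ at scale $h^{1/10}$. By Morrey's inequality this changes $u$ by $O(h^{1/10})$, and by Hölder's inequality the result has Lipschitz constant at most $1+O(h^{1/10})$. So, on any fixed disc compactly contained in $O$,
$$|u-v|\lesssim h^{1/10}\quad\text{for some 1-Lipschitz }v:\mathbb R^2\to\mathbb R. \tag{2.5}$$

### 2.2. Entropies

Let $e_\vartheta=(\cos\vartheta,\sin\vartheta)$, and let $\perp$ denote rotation by $\pi/2$. An *entropy* is a smooth map $\Phi:S^1\to\mathbb R^2$ such that $\frac{d}{d\vartheta}\Phi(e_\vartheta)=-p(\vartheta)e_\vartheta$ for a scalar function $p$. Put $A(\vartheta)=\Phi(e_\vartheta)-p(\vartheta)e_\vartheta^\perp$, so that $A'=-p'e_\vartheta^\perp$. For a gradient $m=\nabla u$ and an angle field $\vartheta\in H^1$,
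$$\operatorname{div}\big[A(\vartheta)+p(\vartheta)m^\perp\big]=p'(\vartheta)\,\nabla\vartheta\cdot(m-e_\vartheta)^\perp. \tag{2.6}$$
Extend $\Phi$ to $\mathbb R^2$ by $\Phi(re_\vartheta)=\chi(r)[A(\vartheta)+p(\vartheta)re_\vartheta^\perp]$, where $\chi\in C_c^\infty(0,\infty)$ equals $1$ near $1$. Taking for $\vartheta$ the angle of $\nabla u$ in (2.6) gives
$$|\operatorname{div}\Phi(\nabla u)|\lesssim\min(|\rho|,1)\,|D^2u|. \tag{2.7}$$

A *zero-energy state* is a Lipschitz function $v$ with $|\nabla v|=1$ a.e. and $\operatorname{div}\Phi(\nabla v)=0$ for all entropies. We use the following known result.

**Theorem 2.3** ([15]; see also [18, Thm. 3]). *Let $v$ be a zero-energy state on a bounded convex open set $O$. Then either $\nabla v$ is locally Lipschitz, or $v=c\pm|x-x_0|$ with $x_0\in O$.*

### 2.3. Regular Discs and Free Points

A *cone* is a function $c\pm|x-x_0|$, or an affine function of unit slope, whose apex $x_0$ we place at infinity. Fix $\varepsilon_*\in(0,1/80]$, depending only on $s$. It is taken small enough for the two arguments below that require this.

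A disc $B(y,t)$ is *regular* for $u$ if $u$ is uniformly within $\varepsilon_*t$ of a cone on it. Otherwise it is *irregular*.

In the first case of Theorem 2.3 the characteristics are straight, so $v(x+t\nabla v(x))=v(x)+t$. If $O=B_\Lambda$, comparison with the points $\pm\frac\Lambda2\nabla v(0)$ shows that $v$ is within $C/\Lambda$ of an affine cone on $B_1$. We can therefore fix $\Lambda\ge10$ so that *every zero-energy state on $B_\Lambda$ is within $\varepsilon_*/2$ of a cone on $B_1$*. Put $R=10\Lambda$.

**Definition 2.4.** An $h$-energy $\mu$ on $O$ has *lower density* $\kappa$ if $\mu(B(y,\Lambda t))\ge\kappa t$ whenever $t\ge h$, $B(y,\Lambda t)\subset O$ and $B(y,t)$ is irregular.

This property is also invariant under rescaling. Finally, call $(y,t)$ *free* if both $u-u(y)$ and $u(y)-u$ have supremum at least $3t/4$ on $B(y,t)$.

**Lemma 2.5.**

1. *If $(y,t)$ is free, $t'\le t/2$, and $B(y,r)$ is regular for all $r\in[t',t]$, then $(y,t')$ is free.*
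2. *If $B(y,10t)$ is regular, the points $y'\in\overline B(y,8t)$ with $(y',t)$ not free lie in one disc of radius $t$.*

*Proof.* For a cone, the two suprema are $t$ and $\min(t,|y-x_0|)$. Since $20\varepsilon_*\le1/4$, this gives part 2. In part 1 it shows that the approximating cone on $B(y,t)$ has $|y-x_0|\ge t/2$. Hence $(y,r)$ is free for $r\in[t/4,t/2]$, and we iterate. ∎

## 3. Lower Bounds and Compactness

The aim of this section is Theorem 3.4, which says that every $h$-energy has lower density $c|\log h|^{-\gamma}$. We first assume some lower density $\kappa$ and bound the entropy production, locally in Subsection 3.2 and globally in Subsection 3.3. In Subsection 3.4 we apply this bound to a nearly cheapest irregular disc.

### 3.1. Rays of Lipschitz Functions

For a 1-Lipschitz $v:\mathbb R^2\to\mathbb R$ define
$$D(x,y)=|y-x|-v(y)+v(x),\qquad \omega(x,T)=2T-\operatorname*{osc}_{B(x,T)}v,$$
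$$\Gamma(x,T,\alpha)=\{y\in\overline B(x,T):\ |v(y)-v(x)|\ge|y-x|-\alpha^2\}.$$
Both $D$ and $\omega$ are nonnegative, and $\omega$ is nondecreasing in $T$. With $a=y-x$ and $b=z-y$,
$$D(x,y)+D(y,z)-D(x,z)=|a|+|b|-|a+b|\asymp\min(|a|,|b|)\,\Big|\frac a{|a|}-\frac b{|b|}\Big|^2. \tag{3.1}$$

**Lemma 3.1.** *Let $1\le T\le3$ and $0<\delta\le1/2$. There are unit vectors $\xi(x)$ with the following properties.*

1. *If $\omega(x,T)\le\alpha^2$, then $\Gamma(x,T,\alpha)$ lies within $C\alpha$ of the line $x+\mathbb R\xi(x)$, and $D\big(x-(T-\delta)\xi(x),\,x+(T-\delta)\xi(x)\big)\lesssim\alpha^2/\delta$.*
2. *If $e,e'$ are unit vectors and both $D(y-\delta e,y+\delta e)$ and $D(y'-\delta e',y'+\delta e')$ are at most $D_0$, then $\delta^2|e-e'|^2\le|y-y'|^2+4\delta D_0$.*
3. *For each $z$, the set of $x\in B_1$ with $\omega(x,T)\le\alpha^2$ and $\operatorname{dist}(z,\Gamma(x,T-2\delta,\alpha))\le\alpha$ has area at most $C\alpha/\delta$.*

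*Proof.* (1) The first claim is trivial if $\alpha^2>1/2$, and the second if $\alpha^2>\delta/2$. Let $y_+$ maximize and $y_-$ minimize $v$ on $\overline B(x,T)$. Then $|y_\pm-x|\ge T-\alpha^2$ and $D(y_-,x)+D(x,y_+)\le\alpha^2$. Let $\xi$ be the direction of $y_+-x$. By (3.1) it is within $C\alpha$ of the direction of $x-y_-$.

The first claim follows from (3.1) applied to $(y_-,x,y)$ or $(y,x,y_+)$, for $y\in\Gamma$. For the second, $x+(T-\delta)\xi$ lies on $[x,y_+]$, and the detour from $y_-$ to $x$ through $x-(T-\delta)\xi$ adds length $O(\alpha^2/\delta)$.

(2) We may assume $D_0\le2\delta$. Exchange the initial points of the two segments and use the Lipschitz bound:
$$4\delta-2D_0\le\sum_\pm|\delta(e+e')\pm(y-y')|\le2\big(\delta^2|e+e'|^2+|y-y'|^2\big)^{1/2}.$$
Squaring gives the claim.

(3) For such an $x$, the point $z$ is within $C\alpha$ of some $y=x+t\xi(x)$ with $|t|\le T-2\delta$. Since $D$ is additive along lines, $D(y-\delta\xi(x),y+\delta\xi(x))\lesssim\alpha^2/\delta$. By part 2, any two such points $x,x'$ satisfy $|\xi(x)-\xi(x')|\lesssim\alpha/\delta$. So they all lie within $C\alpha/\delta$ of one line through $z$. ∎

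### 3.2. A Local Estimate for Entropy Production

**Proposition 3.2.** *There is $c_0>0$ with the following property. Let $\mu$ be an $h$-energy for $u$ on $B_R$ with lower density $\kappa\in(0,1]$. Put $E=\mu(B_R)$ and $\nu=E/\kappa$. Suppose that $h,\nu\le c_0$ and that $(y,1)$ is free for all $y\in\overline B_4$. Then*
$$\operatorname*{osc}_{B_1}u\ge2-C\big(h^{1/10}+E^{2/\beta}+\nu\big). \tag{3.2}$$
*Moreover, for $\zeta$ supported in $B_{1/2}$ with $|\zeta|+|\nabla\zeta|\le1$,*
$$\Big|\int\Phi(\nabla u)\cdot\nabla\zeta\Big|\lesssim h^{1/10}+E^\theta+\nu^{3/2}. \tag{3.3}$$

*Proof.* Put $a_0=h^{1/20}$. By (2.5) there is a 1-Lipschitz $v$ with $|u-v|\lesssim a_0^2$ on $B_6$. The quantities $D,\omega,\Gamma$ refer to this $v$.

**Step 1: a smoothing that does not shorten the gradient.** Choose $\eta_0\in C_c^\infty(B_1)$ with $\int\eta_0P=P(0)$ for all polynomials of degree less than $2s$. Put $k=2\eta_0-\eta$ and
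$$\mathcal V(m)=\int k|m|^2-\Big|\int km\Big|^2.$$
Since $\int k=1$, adding a constant to $m$ does not change $\mathcal V$. If $P$ has degree less than $s-1$ and $P(0)=0$, then
$$\mathcal V(P)=-\int\eta|P|^2-\Big|\int\eta P\Big|^2\le-c\|P\|_{L^\infty(B_1)}^2.$$
Absorbing the cross term, we get $\mathcal V(m)\le C\|m-P\|_{L^\infty(B_1)}^2$ for every $P$ of degree less than $s-1$.

Given $a\in[a_0,1]$, set $\ell=ha^{-1/(s-1)}\in[h,a_0^2]$ and $w(y)=\int k(z)u(y+\ell z)\,dz$. Then $|w-v|\lesssim a_0^2$ on $B_5$. For $m=\nabla u(y+\ell\,\cdot)$, (2.1) gives
$$\mathcal V(m)\le Ca^{-2}\ell^{-2}h\,\mu(B(y,\ell)).$$
Also $\big||\nabla u|^2-1\big|\lesssim a^2+a^{-2}\rho^2$ and $h/\ell=a^{4-\beta}$. Hence
$$|\nabla w(y)|\ge1-Ca^2-Ca^{2-\beta}\ell^{-1}\mu(B(y,\ell)). \tag{3.4}$$

**Step 2: a pointwise bound for $\omega$.** Fix $x\in B_1$ and $T\in[1,3]$. Let $\Gamma_T(x)=\Gamma(x,T,\alpha)$ with $\alpha^2=\omega(x,T)+Ca_0^2$. Let $\Gamma_T'(x)$ be its closed $\Lambda\nu$-neighborhood. We claim that, for all $a\in[a_0,1]$,
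$$\omega(x,T)\le Ca^2+Ca^{2-\beta}\mu(\Gamma_T(x))+J_T(x),\qquad J_T(x):=C\kappa^{-1}\mu(\Gamma'_T(x)). \tag{3.5}$$

For $0<t<T-\ell$, let $y_t$ maximize $w$ on $\overline B(x,t)$ and put $F(t)=w(y_t)$. Then $F$ is Lipschitz and $F'(t)\ge|\nabla w(y_t)|$ a.e. Since $v(y_t)\ge v(x)+t-\omega(x,T)-Ca_0^2$, we have $B(y_t,\ell)\subset\Gamma_T(x)$. Put $\delta_t=t-|y_t-x|$, and let $C_2$ be a large constant.

If $\delta_t\le C_2\ell$, then $B(y_t,\ell)$ lies in the annulus $\{z:||z-x|-t|\le(C_2+1)\ell\}$. By (3.4) and Fubini's theorem, these $t$ contribute at most the first two terms of (3.5) to $\int(1-F')\,dt$.

Now let $\delta_t>C_2\ell$ and put $\delta=\min(\delta_t,1/2)$. Suppose $B(y_t,r)$ were regular for all $r\in[\delta,1]$. Then $(y_t,\delta)$ would be free, by Lemma 2.5. Regularity of $B(y_t,2\delta)$ would give $|w-u|\le C(\varepsilon_*\delta+\ell)$ on $B(y_t,\delta)$, with $C$ depending only on $k$. For small $\varepsilon_*$ and large $C_2$, this contradicts the maximality of $w(y_t)$.

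Hence $\mu(B(y_t,\Lambda r))\ge\kappa r$ for some $r\in[\delta,1]$. This forces $r\le\nu$, so that disc lies in $\Gamma'_T(x)$. Since $\delta_t\le6r$, it also lies in $\{z:||z-x|-t|\le(\Lambda+6)r\}$. Push $\mu|_{\Gamma'_T(x)}$ forward by $z\mapsto|z-x|$. The maximal function of the resulting measure is at least $c\kappa$ at $t$. By the weak type inequality, the set of these $t$ has length at most $C\kappa^{-1}\mu(\Gamma'_T(x))$, and $1-F'\le1$ on it.

We have bounded $T-\max_{\overline B(x,T)}(v-v(x))$. Adding the same bound for $-u$ proves (3.5).

Taking $T=3$ and $a=\max(a_0,E^{1/\beta})$ gives
$$\omega(x,3)\lesssim\bar\omega:=a_0^2+E^{2/\beta}+\nu\qquad(x\in B_1),$$
which implies (3.2).

**Step 3: a better bound on average.** Apply Lemma 3.1(3) with $T=3$, $\delta=1/2$ and $\alpha=C\sqrt{\bar\omega}$. With Fubini's theorem it gives $\int_{B_1}J_2\lesssim\nu\sqrt{\bar\omega}$.

Let $C_3$ be large and $a\ge C_3a_0$. Consider
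$$X_a=\{x\in B_1:\ \omega(x,1)>a^2\ge4J_2(x)\}.$$
Put $T_j=2-2^{-j}$. For $x\in X_a$, take the largest $j\ge0$ with $\omega(x,T_j)>(2^ja)^2$. Inequality (3.5), used with the parameter $2^ja/C_3$, gives $\mu(\Gamma_{T_j}(x))\gtrsim(2^ja)^\beta$. On the other hand $\omega(x,T_{j+1})\le(2^{j+1}a)^2$, so Lemma 3.1(3) applies with $T=T_{j+1}$, $\delta=2^{-j-2}$ and $\alpha=C2^ja$. By Fubini's theorem, the points with a given $j$ occupy an area at most $C2^j(2^ja)^{1-\beta}E$. Summing over $j$ gives $|X_a|\lesssim a^{1-\beta}E$.

Now $\int_{B_1}(\omega(\cdot,1)-4J_2)_+=\int_0^\infty2a|X_a|\,da$. Split this integral at $\max(C_3a_0,E^{1/(\beta-1)})$ and use $\beta>3$. We obtain
$$\int_{B_1}\omega(x,1)\,dx\lesssim a_0^2+E^\theta+\nu\sqrt{\bar\omega}\lesssim a_0^2+E^\theta+\nu^{3/2}. \tag{3.6}$$
The last step uses Young's inequality and $3/\beta>\theta$.

**Step 4: from rays to entropies.** Write $\omega(x)=\omega(x,1)$, and take $\xi$ from Lemma 3.1 with $T=1$ and $\delta=1/2$. Parts 1 and 2 of that lemma give
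$$|\xi(x)-\xi(x')|\le C\big(|x-x'|+\sqrt{\omega(x)}+\sqrt{\omega(x')}\big).$$
The field with components $\inf_{x'\in B_1}\big[\xi_i(x')+C\sqrt{\omega(x')}+C|x-x'|\big]$ is therefore Lipschitz and within $C\sqrt\omega$ of $\xi$. For small $c_0$ we may normalize it. This gives $b=e_\vartheta$ with $|\nabla\vartheta|\lesssim1$ and $|b-\xi|^2\lesssim\omega$ on $B_1$. Extend $\vartheta$ to a Lipschitz function on $\mathbb R^2$.

The broken line through $x-\xi/2$, $x-b/4$, $x+b/4$, $x+\xi/2$ has length $1+O(\omega(x))$. Hence $D(x-b/4,x+b/4)\lesssim\omega(x)$.

For $|t|\le t_0$, a small constant, the maps $Y_t(x)=x+tb(x)$ are uniformly bi-Lipschitz and $Y_t(B_1)\supset B_{1/2}$. Put $\vartheta_t=\vartheta\circ Y_t^{-1}$ and $b_t=e_{\vartheta_t}$. Then $\partial_t\vartheta_t+b_t\cdot\nabla\vartheta_t=0$ a.e. Write $m=\nabla u=|m|e_\varphi$. We have
$$\int_{-t_0}^{t_0}\big(1-b(x)\cdot m(Y_t(x))\big)\,dt\le C(\omega(x)+a_0^2),\qquad \tfrac12|e_\varphi-b|^2\le1-b\cdot m+|\rho|.$$
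Integrating in $x$ and changing variables gives
$$\int_{-t_0}^{t_0}\int_{B_{1/2}}\big(|e_\varphi-b_t|^2+|\rho|\big)\lesssim\int_{B_1}\omega+a_0^2. \tag{3.7}$$

The function $\varphi\mapsto\Phi(e_\varphi)-A(\vartheta)-p(\vartheta)e_\varphi^\perp$ vanishes to second order at $\varphi=\vartheta$. So (2.6) gives, for each $t$,
$$\int\Phi(m)\cdot\nabla\zeta=-\int\zeta\,p'(\vartheta_t)\,\nabla\vartheta_t\cdot(e_\varphi-b_t)^\perp+O\Big(\int_{B_{1/2}}|e_\varphi-b_t|^2+|\rho|\Big).$$
By the transport equation,
$$\begin{aligned}\nabla\vartheta_t\cdot(e_\varphi-b_t)^\perp&=(\cos(\varphi-\vartheta_t)-1)\,b_t^\perp\cdot\nabla\vartheta_t-\sin(\varphi-\vartheta_t)\,b_t\cdot\nabla\vartheta_t\\&=O(|e_\varphi-b_t|^2)-\tfrac12\,\partial_t|e_\varphi-b_t|^2.\end{aligned}$$
Average in $t$ against a smooth bump in $(-t_0,t_0)$ and integrate by parts in $t$. Then (3.7) and (3.6) give (3.3). ∎

### 3.3. Summing over Scales

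The logarithm enters when (3.3) is summed over a covering with $|\log h|$ different radii. The covering must have bounded overlap across all scales, and bounded total radius at each scale.

**Proposition 3.3.** *Let $O$ be bounded, open and convex, and let $u_k\to v$ locally uniformly in $O$. Suppose that $u_k$ has an $h_k$-energy $\mu_k$ with lower density $\kappa_k>0$, where*
$$h_k\to0,\qquad\mu_k(O)\le C_0\kappa_k,\qquad\kappa_\infty:=\limsup_k\kappa_k|\log h_k|^\gamma<\infty.$$
*Then $|\nabla v|=1$ a.e., $\nabla u_k\to\nabla v$ in $L^2_{\rm loc}$, and each $\operatorname{div}\Phi(\nabla v)$ is a finite measure. If $\kappa_\infty=0$, then $v$ is a zero-energy state.*

*Proof.* We drop the index $k$ and let constants depend on $C_0$ and $O$. Fix a compact set $X\subset O$, a compact neighborhood $X'\subset O$ of it, and numbers $Q,L\ge\max(1,1/c_0)$. Fix $r_0$ so small that all discs below lie in $O$.

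For $x\in X$ and $Lh\le t\le r_0$, call $(x,t)$ *good* if $\mu(B(x,Rt))\le\kappa t/Q$ and $(y,t)$ is free for all $y\in\overline B(x,4t)$. Otherwise call it *bad*. After rescaling, Proposition 3.2 applies to every good pair.

**Step 1: few points fail to be free.** Let $Z_t=\{y\in X':(y,t)\text{ is not free}\}$, and let $\mathcal N(t)$ be the least number of sets of diameter at most $2t$ that cover it. Let $I_t$ be the set of $y\in X'$ such that $B(y,r)$ is irregular for some $r\in[t,10t]$.

For $t\ge h$, each $y\in I_t$ has $\mu(B(y,10\Lambda t))\ge\kappa t$. So $I_t$ is covered by $C/t$ discs of radius $t$. By Lemma 2.5, $Z_t\setminus I_t\subset Z_{4t}$, and any subset of $Z_t\setminus I_t$ of diameter at most $8t$ has diameter at most $2t$. Thus $\mathcal N(t)\le\mathcal N(4t)+C/t$, and
$$\mathcal N(t)\lesssim t^{-1}+r_0^{-2}\qquad(h\le t\le4r_0).$$

**Step 2: a slowly varying good radius.** Let $r=2^{-j}r_0\ge Lh$. Form the union of the discs $B(x,20Rt)$ over all bad pairs with $t\le r$. Let $S_r$ be the union of its connected components of diameter at least $r$. Put
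$$t_r(x)=\max\Big\{Lh,\ \min\Big(r,\frac{\operatorname{dist}(x,S_r)}{10R}\Big)\Big\},\qquad t(x)=\max_rt_r(x).$$

If $x\in X$ and $t_r(x)>Lh$, then $(x,t_r(x))$ is good. Indeed, $B(x,20Rt_r(x))$ either has diameter at least $r$ or meets $S_r$. Were the pair bad, we would have $x\in S_r$ and so $t_r(x)=Lh$. Thus $t(\cdot)$ is $\frac1{10R}$-Lipschitz, and $(x,t(x))$ is good whenever $t(x)>Lh$.

We claim that
$$S_r\ \text{ and }\ \{x\in X:t(x)<r\}\ \text{ are covered by }C(Q/r+r_0^{-2})\text{ discs of radius }r. \tag{3.8}$$
The second set lies within $10Rr$ of the first, so it suffices to treat $S_r$. By Lemma 2.5(1), a bad pair with $t\le r$ satisfies at least one of the following:

- $\operatorname{dist}(x,Z_{4r})\le4r$;
- $\mu(B(x,Rt'))\ge\kappa t'/Q$ for some $t'\in[t,4r]$.

Let $z\in S_r$ be farther than $30Rr$ from $Z_{4r}$. By connectedness, every circle about $z$ of radius less than $r/2$ meets a disc $B(x,20Rt)$ of the second kind. The weak type inequality for the radial projection of $\mu$, used as before, gives $\mu(B(z,Cr))\gtrsim\kappa r/Q$. Such points $z$ are covered by $CQ/r$ discs of radius $r$. Step 1 covers the remaining points, and (3.8) follows.

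**Step 3: strong convergence.** Fix $r=2^{-j}r_0$. For $x\in X\setminus S_r$ the pair $(x,r)$ is good, so (3.2) gives $\operatorname{osc}_{B(x,r)}u\ge(2-C/Q-o(1))r$ as $k\to\infty$. By (3.8) and Fatou's lemma, $\operatorname{osc}_{B(x,r)}v\ge(2-C/Q)r$ for all $x\in X$ outside a set of area $C(Qr+r^2r_0^{-2})$.

Letting $r\to0$ and then $Q\to\infty$ gives $|\nabla v|\ge1$ a.e. Since $|\nabla u_k|\to1$ in $L^2_{\rm loc}$ and $\nabla u_k\rightharpoonup\nabla v$, we conclude that $|\nabla v|=1$ a.e. and that the convergence is strong.

**Step 4: summation.** Choose a maximal family of disjoint discs $B(x_i,t_i/20)$ with $x_i\in X$ and $t_i=t(x_i)$. By the Lipschitz bound on $t(\cdot)$, the discs $B(x_i,t_i/4)$ cover $X$, and the discs $B(x_i,Rt_i)$ have bounded overlap. Thus the masses $E_i=\mu(B(x_i,Rt_i))$ satisfy $\sum E_i\lesssim\kappa$. By (3.8),
$$\sum_it_i\lesssim Q|\log h|+r_0^{-1},\qquad\sum_it_i(h/t_i)^{1/10}\lesssim QL^{-1/10}+o(1).$$

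Let $\zeta$ be smooth and supported in $X$, with $|\zeta|\le1$, and take $r_0\le1/\|\nabla\zeta\|_\infty$. A partition of unity gives $\zeta=\sum\zeta_i$, where $\zeta_i$ is supported in $B(x_i,t_i/2)$ and $|\zeta_i|+t_i|\nabla\zeta_i|\lesssim1$.

There are $O(1/h)$ indices with $t_i=Lh$. By (2.7), (2.2) and the Cauchy–Schwarz inequality, their total contribution to $\int\Phi(\nabla u)\cdot\nabla\zeta$ is at most $C(Q,L,r_0)(h\kappa)^{1/2}h^{-1/2}$. This tends to $0$.

For the other indices we use (3.3), rescaled. Their contribution is at most a constant times
$$\sum_it_i\Big[\Big(\frac h{t_i}\Big)^{1/10}+\Big(\frac{E_i}{t_i}\Big)^\theta+\Big(\frac{E_i}{\kappa t_i}\Big)^{3/2}\Big].$$
By Hölder's inequality, the middle sum is at most $C(\sum t_i)^{1-\theta}\kappa^\theta$. Since the pairs are good, the last sum is at most $Q^{-1/2}\sum E_i/\kappa$. Now $(1-\theta)/\theta=\gamma$. Letting $k\to\infty$ and then $L\to\infty$, we obtain
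$$\Big|\int\Phi(\nabla v)\cdot\nabla\zeta\Big|\lesssim Q^{1-\theta}\kappa_\infty^\theta+Q^{-1/2}.$$
The constant does not depend on $X$ or $\zeta$, so $\operatorname{div}\Phi(\nabla v)$ is a finite measure. If $\kappa_\infty=0$, let $Q\to\infty$. ∎

### 3.4. The Cost of an Irregular Disc

**Theorem 3.4.** *Let $O$ be bounded and open. There is $c_1>0$ such that, for all $h\le1/2$, every $h$-energy on $O$ has lower density $c_1|\log h|^{-\gamma}$.*

*Proof.* Suppose not. Then there are $(u_k,h_k,\mu_k)$ whose largest lower densities $\kappa_k$ satisfy $\kappa_k|\log h_k|^\gamma\to0$. Adding small multiples of Lebesgue measure to $\mu_k$, we may assume $\kappa_k>0$.

Choose an irregular disc $B(y,t)$ as in Definition 2.4 with $\mu_k(B(y,\Lambda t))\le2\kappa_kt$. Rescale it to $B_1$ and normalize $u_k(0)=0$. We obtain $h_k'$-energies on $B_\Lambda$ with lower density $\kappa_k$ and mass at most $2\kappa_k\to0$. Here $h_k/\operatorname{diam}O\le h_k'\le1$.

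Suppose that $h_k'\to0$ along a subsequence. By (2.4) a further subsequence converges locally uniformly, and by Proposition 3.3 its limit is a zero-energy state. If instead $h_k'\ge c>0$, then $|u_k|_{s,B_\Lambda}\to0$ and $\|\rho_k\|_{L^2(B_\Lambda)}\to0$. By (2.1) a subsequence converges uniformly to a polynomial with unit gradient, and such a polynomial is affine.

In both cases $B_1$ is regular for some large $k$, by the choice of $\Lambda$. This is a contradiction. ∎

## 4. Constructing Functions of Small Norm

A straight kink between two affine solutions has the form
$$W(x,y)=b_*x-\sqrt{1-b_*^2}\,|y|,\qquad|b_*|<1,$$
up to a sign, an additive constant and a rigid motion. In this section $(x,y)$ are Cartesian coordinates. Subsection 4.1 replaces the height $b_*x$ of the ridge by a profile whose slope is mostly near $\pm1$. Subsection 4.2 extends this profile to an exact solution, and Subsection 4.3 makes the result feasible.

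### 4.1. A Martingale Profile

Put $\sigma(b)=1-b^2$, $\lambda_j=N^j$ and $\varepsilon_j=A_0(j+j_0)^{-1/2}$. The integer $N$ and the constants $A_0$ and $j_0$ are large, and are chosen in this order. Given $n\ge1$, let $b_n\equiv b_*$. For $j=n,\dots,1$, on each interval $I=[t_I,t_I+\lambda_j)$ with $t_I\in\lambda_j\mathbb Z$, set
$$b_{j-1}(t)=b_j(t)+\varepsilon_j\,\sigma(b_j(t_I))\sin(2\pi t/\lambda_j).$$
These functions are Lipschitz and $\lambda_n$-periodic. Write $\langle\cdot\rangle$ for the mean over a period, and let $g(t)=\int_0^tb_0$.

**Lemma 4.1.** *For $0\le j\le n$ the following hold.*

1. *$|b_j|<1$ and $|b_j'|\le10\,\varepsilon_{j+1}\sigma(b_j)/\lambda_{j+1}$.*
2. *$\langle\sqrt{\sigma(b_j)}\rangle\lesssim((j+1)/n)^{12}$.*
3. *Consider an interval of length $\lambda\ge1$, and let $j\le n$ be the largest index with $\lambda_j\le\lambda$. On this interval, $g$ differs from its chord by at most $C\varepsilon_j\lambda\,\sigma(\bar b)$. Here $\bar b$ is the slope of the chord, and $C$ does not depend on $j_0$.*

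*Proof.* (1) We use downward induction. Let $\sigma_I=\sigma(b_j(t_I))$. The hypothesis gives $b_j=b_j(t_I)+O(\varepsilon_j\sigma_I/N)$ on $I$. Hence both $\sigma(b_j)$ and $\sigma(b_{j-1})$ equal $(1+O(\varepsilon_j))\sigma_I>0$ there. It follows that
$$|b_{j-1}'|\le(10/N+2\pi)(1+O(\varepsilon_j))\,\varepsilon_j\sigma(b_{j-1})/\lambda_j\le10\,\varepsilon_j\sigma(b_{j-1})/\lambda_j.$$

(2) The function $S=\sqrt\sigma$ has $S''=-\sigma^{-3/2}$. Expand $S(b_{j-1})$ about $b_j$ and average over $I$. The increment has mean zero, and $S'(b_j)$ varies on $I$ by $O(\varepsilon_j\sigma_I^{-1/2}/N)$. So the first-order term is $O(\varepsilon_j^2\sqrt{\sigma_I}/N)$. The second-order term is at most $-c\varepsilon_j^2\sqrt{\sigma_I}$, with $c$ absolute.

For large $N$ we get $\langle S(b_{j-1})\rangle\le(1-c\varepsilon_j^2/4)\langle S(b_j)\rangle$. Choose $A_0$ with $cA_0^2\ge48$ and multiply these inequalities.

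(3) The primitive of $b_{i-1}-b_i$ vanishes on $\lambda_i\mathbb Z$, so it is $O(\varepsilon_i\lambda_i\sigma(b_i))$. For $i\le j$ we have $\varepsilon_i\sigma(b_i)\le4^{j-i}\varepsilon_j\sigma(b_j)$. Summing, $g-\int_0^\cdot b_j=O(\varepsilon_j\lambda_j\sigma(b_j))$.

Let $b$ be the value of $b_j$ at one end of the interval. By part 1, $b_j=b+O(\varepsilon_j\sigma(b))$ on the interval; when $j=n$ it is constant. Thus $g$ is within $O(\varepsilon_j\lambda\sigma(b))$ of an affine function of slope $b$. In particular $\sigma(\bar b)\asymp\sigma(b)$. ∎

### 4.2. The Solution Generated by the Profile

Define
$$U(x,y)=\max_{t\in\mathbb R}\Big[g(t)-\sqrt{(t-x)^2+y^2}\Big].$$
This function is 1-Lipschitz, even in $y$ and nonincreasing in $|y|$, and $U(x,0)=g(x)$. At almost every point, $\nabla U$ is the unit vector pointing to $(t,0)$, where $t$ is a maximizer. It is periodic in $x$. Put
$$V(z)=\iint_{B(z,2)\times B(z,2)}|\nabla U(z')-\nabla U(z'')|^2\,dz'\,dz''.$$

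**Lemma 4.2.** *We have $|U-W|\lesssim\lambda_n$ and $|\nabla U-\nabla W|^2\lesssim\lambda_n/|y|$. Moreover, with means taken in $x$,*
$$\int_{|y|\le\lambda_{10n}}\langle V\rangle\,dy\lesssim n^{1/2},\qquad\int_{|y|\le\lambda_{10n}}\langle V^2\rangle\,dy\lesssim n^{-1/2}. \tag{4.1}$$

*Proof.* Replacing $g(t)$ by $b_*t$ in the definition of $U$ gives $W$, and $|g(t)-b_*t|\lesssim\lambda_n$. This proves the first bound. Let $t$ be a maximizer, and let $r\ge|y|$ be the distance from $(x,y)$ to $(t,0)$. Then $\frac r2|\nabla U-\nabla W|^2=W-U+g(t)-b_*t$, which proves the second bound.

For (4.1), consider first a layer $\lambda_j\le y<\lambda_{j+1}$ with $1\le j\le10n$.

**Step 1: the jumps are small.** We claim that, for $z=(x,y)$ in the layer,
$$\operatorname*{osc}_{B(z,2)}\nabla U\lesssim j^{-1/2}. \tag{4.2}$$
A maximizer for a point of $B(z,2)$ attains the maximum for $z$ up to an error of $4$. Moving the base point changes directions by $O(1/y)$. It therefore suffices to bound the angle $\psi$ subtended at $z$ by two such near-maximizers $t_1<t_2$.

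Let $\lambda=t_2-t_1$. If $\lambda\le\sqrt y$, then $\psi\le y^{-1/2}$. Otherwise Lemma 4.1(3) applies with a factor $\varepsilon\lesssim j^{-1/2}$, which is also as small as we like because $j_0$ is large. Write $t_{1,2}-x=y\sinh(\phi\mp\Delta)$. Direct calculation gives
$$\lambda=2y\cosh\phi\,\sinh\Delta,\qquad\tan\frac\psi2=\frac{\sinh\Delta}{\cosh\phi}.$$

The chord of the hyperbola $H(t)=\sqrt{(t-x)^2+y^2}$ over $[t_1,t_2]$ has slope $\tanh\phi$. At $t=x+y\sinh\phi$ it exceeds $H$ by $y(\cosh\Delta-1)/\cosh\phi$. On the other hand $g-H\le U(z)$ everywhere, with equality up to $4$ at $t_1$ and $t_2$. So this excess is at most $C\varepsilon\lambda\sigma(\bar b)+4$, and $|\bar b-\tanh\phi|\le4/\lambda$. We conclude that
$$\cosh\Delta-1\le C\varepsilon\sinh\Delta+Cy^{-1}\cosh\phi.$$
If $\sinh\Delta\le1$, this gives $\sinh^2\Delta\lesssim\varepsilon^2+y^{-1}\cosh\phi$. If $\sinh\Delta>1$, the first term on the right can be absorbed, and $\sinh\Delta\lesssim y^{-1}\cosh\phi$. In both cases $\psi\lesssim\varepsilon+y^{-1/2}$, which proves (4.2).

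**Step 2: the jumps are few.** In $\{y>0\}$ the function $U$ is locally semiconvex. At almost every point it is touched from below by a cone whose apex is at distance $y/|\partial_yU|$. Hence $D^2U+y^{-1}|\partial_yU|\,\mathrm{Id}\ge0$ as a measure, and so
$$|D^2U|\lesssim\operatorname{tr}D^2U+Cy^{-1}|\partial_yU|.$$
Test this against a cutoff in $y$ supported in $[\lambda_j/2,2\lambda_{j+1}]$, and use that $U$ is monotone in $y$. Per unit length in $x$, the mass of $|D^2U|$ within distance $2$ of the layer is at most $Cp_j$, where
$$p_j:=\lambda_j^{-1}\big\langle g-U(\cdot,Y)\big\rangle,\qquad Y=2\lambda_{j+1}.$$
We claim that
$$p_j\lesssim\tau^2,\qquad\tau:=(j+1)/n,\qquad j\ge0. \tag{4.3}$$

Since $p_j\lesssim1$, we may assume that $\tau$ is small. Let $0\le i\le n-j$, and let $x$ lie in a grid interval $I$ of length $\lambda_{j+i}$. Let $\pm$ be the sign of $b_{j+i}(t_I)$. Take for $t$ the right endpoint of $I$ if this sign is $+$, and the left endpoint otherwise. Then
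$$g(x)-U(x,Y)\le\int_I(1\mp b_0)+Y^{3/2}|t-x|^{-1/2}.$$
The later increments have mean zero on $I$, so $\int_I(1\mp b_0)=\int_I(1\mp b_{j+i})\lesssim\int_I\sigma(b_{j+i})$. Averaging in $x$ and using Lemma 4.1(2),
$$p_j\lesssim N^i\big((j+i+1)/n\big)^{12}+N^{-i/2}.$$
Take $i=\lceil4\log_N(1/\tau)\rceil$. Then $(j+i+1)/n\le\tau(i+1)\lesssim\tau^{1/2}$. So this $i$ is admissible, and (4.3) follows.

**Step 3: summation.** In the layer, (4.2) gives $V\lesssim1/j$. Combined with Poincaré's inequality it also gives $V(z)\lesssim j^{-1/2}|D^2U|(B(z,2))$. So the layer contributes at most $Cj^{-1/2}(j/n)^2$ and $Cj^{-3/2}(j/n)^2$ to the two integrals in (4.1). Summed over $j\le10n$, these are $O(n^{1/2})$ and $O(n^{-1/2})$.

It remains to treat the strip $|y|<N$. Let $\pm$ be the sign of $b_0(x)$, and integrate the identity $|\nabla U\mp(1,0)|^2=2(1\mp\partial_xU)$ over the square of side $4$ centered at $z$. This gives
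$$V(z)\lesssim\sigma(b_0(x))+\sum_{x'\in\{x-2,\,x+2\}}\big(g(x')-U(x',2N)\big).$$
Hence $\langle V^2\rangle\lesssim\langle V\rangle\lesssim n^{-2}$ there, by Lemma 4.1(2) and (4.3). ∎

### 4.3. Dealing with the Constraints

**Proposition 4.3.** *Let $v_0$ be a continuous solution of (1.1) that is affine on each cell of a finite polygonal partition of $\Omega$. Let $\Sigma$ be the closure of the jump set of $\nabla v_0$. For small $h$ there is a feasible $u$ with*
$$\|u\|^2\le C(v_0)\,h^{3-2s}|\log h|^{-\gamma}.$$
*The separation condition of Assumption 1.1 is needed only in a fixed neighborhood of $\Sigma$.*

*Proof.* Set
$$n=\big\lfloor\tfrac15\log_N(1/h)\big\rfloor,\qquad\ell=h\,n^{1/(2s-2)},\qquad\delta=\ell\lambda_n\le h^{3/4},\qquad r=h^{3/8}.$$
Divide $\Sigma$ into edges that meet each other and $\partial\Omega$ only at vertices. Let $\tilde v$ equal $\eta_\ell*v_0$ near the edges and $v_0$ elsewhere. Within $C\ell$ of each vertex, use a cutoff to blend it into the value of $v_0$ at that vertex. Then $\tilde v$ is smooth, vanishes on $\partial\Omega$, and satisfies $|D^k\tilde v|\lesssim\ell^{1-k}$ for $k\ge1$.

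For each edge, choose coordinates in which it is $[0,l]\times\{0\}$ and $v_0=\text{const}\pm W$ beside it. Take a cutoff $\chi$ with $|D^k\chi|\lesssim r^{-k}$ that equals $1$ on the core $[2r,l-2r]\times[-cr,cr]$ and is supported in $[r,l-r]\times[-2cr,2cr]$. For small $c$ these supports are disjoint and lie in $\Omega$. With $U_\ell=\ell U(\cdot/\ell)$, put
$$\tilde u=\tilde v+\sum_{\text{edges}}\pm\chi\;\eta_\ell*(U_\ell-W).$$

For integers $k\ge2$ we have $|D^k(\eta_\ell*U_\ell)(z)|^2\lesssim\ell^{2-2k}V(z/\ell)$. Leibniz's rule and (4.1) give $\|\tilde u\|_{H^k}^2\lesssim\ell^{3-2k}n^{1/2}$. By interpolation,
$$\|\tilde u\|^2\lesssim\ell^{3-2s}n^{1/2}=h^{3-2s}n^{-\gamma}.$$

Let $\rho^*(z)$ be the supremum of $\big||\nabla\tilde u|-1\big|$ on $B(z,\ell)\cap\Omega$. It vanishes farther than $Cr$ from $\Sigma$. If $B(z,\ell)$ lies in a core, then $\rho^*(z)\lesssim V(z/\ell)$, because $1-|\eta_\ell*\nabla U_\ell|^2$ is the local variance of a unit vector field.

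Elsewhere $\rho^*\lesssim\min(1,\delta/\operatorname{dist}(z,\Sigma))$. Indeed, on the support of $\chi$ and for $|y|\ge\delta$, Lemma 4.2 shows that $\pm\nabla\tilde u$ is an average of unit vectors within $C\sqrt{\delta/|y|}$ of $\nabla W$, up to an error $O(\delta/r)$. The points in question are either within $Cr$ of a vertex or at distance at least $cr/2$ from $\Sigma$. Therefore
$$\int_\Omega(\rho^*)^2\lesssim\ell n^{-1/2}+\delta r+\delta^2/r\lesssim\ell n^{-1/2}.$$

For each interior collocation point, choose a shortest vector $c_m$ with $|\nabla\tilde u(x_m)+c_m|=1$. Let $\chi_0\in C_c^\infty(B_1)$ equal $1$ near $0$, and put
$$u(z)=\tilde u(z)+\sum_{m\le M_\Omega}\chi_0\Big(\frac{z-x_m}{qh}\Big)\,c_m\cdot(z-x_m).$$
This function is feasible. The nonzero terms of the sum have disjoint supports. By interpolation between integer orders, the squared $H^s$ norm of the sum is at most
$$Ch^{4-2s}\sum_m|c_m|^2\lesssim h^{2-2s}\int_\Omega(\rho^*)^2\lesssim h^{3-2s}n^{-\gamma}.$$
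Since $n\asymp|\log h|$, the proof is complete. ∎

## 5. Proofs of the Main Results

We begin with an observation that is used three times. Let $u_k$ be feasible, with $h_k\to0$ and $h_k^{2s-3}\|u_k\|^2\to0$. By Lemma 2.1, the bound (2.4) holds on all of $\Omega$. So $u_k$ is bounded in $W^{1,3}(\Omega)$, and a subsequence converges uniformly to a function $v$ that vanishes on $\partial\Omega$.

*This $v$ is not a zero-energy state.* If it were, it would have an interior extremum, at which the unit field $\nabla v$ cannot be continuous. By Theorem 2.3 we would have $v=c\pm|x-x_0|$. Such a function does not vanish on the boundary of a polygon.

*Proof of Theorem 1.2.* The upper bound is Proposition 4.3 with $v_0=d$. If the lower bound fails, then $\kappa_k:=h_k^{2s-3}\|u_k^\dagger\|^2$ satisfies $\kappa_k|\log h_k|^\gamma\to0$ along some sequence. The energies in (2.3) have mass at most $C\kappa_k$. By Theorem 3.4 they have lower density $\kappa_k$ for large $k$. Proposition 3.3 then makes $v$ a zero-energy state, which is impossible. ∎

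*Proof of Theorem 1.3.* (1) By Theorem 1.2, (2.3) and Theorem 3.4, Proposition 3.3 applies with $\kappa_k=c_1|\log h_k|^{-\gamma}$. The bound in $W^{1,3}(\Omega)$ upgrades local convergence of the gradients to convergence in $L^2(\Omega)$.

(2) Suppose that $\|D^2u_k\|_{L^1}$ is bounded and $h_k^{2s-3}\|u_k\|^2\to0$. By compactness in $BV$, a subsequence has $\nabla u_k\to\nabla v$ in $L^1$, and $|\nabla v|=1$ a.e.

Fix $\epsilon\in(0,1)$, and cover a compact set $X\subset\Omega$ by discs $B$ of radius $C_1h$ with bounded overlap. If $\sup_B|\rho|>\epsilon$, then Lemma 2.1 gives $y_B:=h^{s-2}|u|_{s,B}\gtrsim\epsilon$. Together with (2.2) it then gives
$$\int_B|D^2u|\lesssim h(1+y_B)\lesssim\epsilon^{-2}hy_B^2\le\epsilon^{-2}\mu(B).$$
By (2.7), $\int_X|\operatorname{div}\Phi(\nabla u_k)|\lesssim\epsilon+\epsilon^{-2}\mu_k(\Omega)$. Letting $k\to\infty$ and then $\epsilon\to0$ makes $v$ a zero-energy state, which is impossible. The last assertion now follows from Theorem 1.2. ∎

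*Proof of Theorem 1.4.* Let $O=(3/8,5/8)^2$, and let $\Omega_-$ and $\Omega_+$ be the left and right halves of $\Omega$. Put $v_0=\pm\operatorname{dist}(\cdot,\partial\Omega_\pm)$ on $\Omega_\pm$. This solution has no kink along the middle line, and its kinks are at distance at least $1/8$ from $O$. Proposition 4.3 gives
$$\|u^\dagger\|^2\le Ch^{3-2s}|\log h|^{-\gamma},$$
with $C$ independent of $J$.

In coordinates centered at the middle of the square, $d=\frac12-\max(|x_1|,|x_2|)$. The cones form a closed subset of $C(\overline B_1)$ that does not contain $\max(|x_1|,|x_2|)$. We require $\varepsilon_*$ to be smaller than the distance between them.

Suppose that a subsequence of minimizers converges uniformly to $\pm d$. Then the central disc of radius $1/(8\Lambda)$ is eventually irregular. Apply (2.3) and Theorem 3.4 in $O$, where the fill distance is at most $2h/J$. This gives
$$\|u^\dagger\|^2\ge c\,(h/J)^{3-2s}|\log(h/J)|^{-\gamma},$$
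with $c$ independent of $J$. Letting $h\to0$ yields $J^{2s-3}\le C/c$, which is false for large $J$. ∎

## 6. Concluding Remarks

Minimizing a Sobolev RKHS norm is enough to produce weak solutions of the Eikonal equation, but it does not replace viscosity as a selection principle. The limits have finite entropy production, so the structure theorem of De Lellis and Otto [11] gives their gradients a rectifiable jump set.

### 6.1. Near-Minimizers and a Continuum Version

The proof of Theorem 1.3 uses minimality only through the upper bound on the norm. Its conclusions therefore hold for all feasible functions whose norm is within a fixed factor of the minimum.

The arguments also apply to the higher-order Aviles–Giga functional
$$h^{-1}\int_\Omega(1-|\nabla u|^2)^2+h^{2s-3}|u|_{s,\Omega}^2,\qquad u|_{\partial\Omega}=0.$$
Its density is an $h$-energy, and the function $\tilde u$ of Proposition 4.3 is a competitor. Its infimum is therefore of exact order $|\log h|^{-\gamma}$.

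### 6.2. Open Questions

We have not determined whether the limit is $\pm d$ on an exactly uniform grid. That appears to require the sharp constant in Theorem 1.2. The experiments of [9] use Gaussian kernels and random points, and neither is covered by Assumption 1.1. Finally, our results do not say whether the Gauss–Newton iteration finds a near-minimizer.
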